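\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PSD}{\mathbb S^n_+}
\newcommand{\EE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gap}{\mathrm{gap}}

\title{Sparse Solutions for Packing and Covering Semidefinite Programs\\ in Quadratic Time per Oracle Call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing and covering semidefinite programs (SDPs) with very many constraints can be solved through an oracle that returns a most violated constraint. For $n\times n$ matrices and relative accuracy $\epsilon$, the algorithm of Elbassioni and Makino makes $O(n\log\psi+n/\epsilon^2)$ oracle calls, where $\psi$ is a condition number, and inverts a matrix several times per call. We give a Las Vegas algorithm that has no dependence on $\psi$ and uses $O(n^3/\epsilon^2+n^3\log^4n)$ expected arithmetic operations in total, where the earlier bound was at least $n^{\omega+1}/\epsilon^2$. Its dual solution has support $O(n/\epsilon^2)$. It makes $O(n/\epsilon^2)$ expected calls, plus $O(n\log\log n)$ for one of the two problem types. We also prove that support $\Omega(\min\{n^2,n/\epsilon^2\})$ is necessary for both types. Hence, for $n^{-1/2}\le\epsilon\le1/\log^2n$, the support and the number of calls are optimal up to constant factors, and the average work per call is proportional to the size of one query.
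\end{abstract}

\section{Introduction}

\subsection{Packing and Covering SDPs}

Let $\PSD$ be the cone of real positive semidefinite $n\times n$ matrices, $n\ge2$, and write $A\bullet B:=\Tr(A^TB)$. We use $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_1$ for the trace norm, that is, the sum of the singular values. Given non-zero $C,A_1,\dots,A_m\in\PSD$, put $F(y):=\sum_iy_iA_i$. We study two primal-dual pairs:
\begin{align}
\max\{C\bullet X:\ A_i\bullet X\le1\ \forall i,\ X\succeq0\},&\qquad \min\{\one^Ty:\ F(y)\succeq C,\ y\ge0\},\tag{Type I}\\
\min\{C\bullet X:\ A_i\bullet X\ge1\ \forall i,\ X\succeq0\},&\qquad \max\{\one^Ty:\ F(y)\preceq C,\ y\ge0\}.\tag{Type II}
\end{align}
To treat them together, set $\sigma:=1$ for Type I and $\sigma:=-1$ for Type II. Let $z^*$ be the dual optimal value and let $\epsilon\in(0,\frac12]$. A feasible pair $(X,y)$ is \emph{$\epsilon$-optimal} if
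\[
\sigma(\one^Ty-C\bullet X)\le\epsilon\,\one^Ty,
\]
and it is \emph{$k$-sparse} if $|\supp(y)|\le k$.

The constraints are accessible only through the following oracle, which takes time $\cT$ per call.
\begin{description}
\item[Oracle$(X)$:] for $X\in\PSD$, return an index $i$ maximizing $\sigma A_i\bullet X$, together with $A_i$.
\end{description}
The number $m$ plays no role. Our proofs apply to every compact family of non-zero matrices $A_i\in\PSD$, with $y$ finitely supported.

\subsection{Normalization and the Model of Computation}

It is customary to reduce to $C=I$ by a congruence. This costs two matrix products per query, which is more than we intend to spend, so we keep $C$ as it is. Let $\cK$ be the convex hull of the $A_i$. We assume:
\begin{itemize}
\item[\bf(A-I)] For Type I, $\cK$ contains a positive definite matrix. No such matrix has to be supplied.
\item[\bf(A-II)] For Type II, $C\succ0$.
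\end{itemize}
These conditions imply $0<z^*<\infty$. They hold for all the normalized instances in the main theorems of \cite{EM18}.

We count exact operations on real numbers, with square roots and standard Gaussian samples at unit cost. Bit complexity is not analyzed. About the matrix multiplication exponent $\omega$ we use only that $\omega<5/2$ \cite{CW90}. Thus, for $k\le n$, a matrix product whose three dimensions are $n,n,k$ costs $O(n^2\sqrt k)$. The same bound covers the inverse and the Cholesky factor of a $k\times k$ matrix, and an orthonormal basis for the range of an $n\times k$ matrix \cite{BH74,IMH82}.

\subsection{Main Result and Related Work}

Elbassioni and Makino \cite{EM18} (see also \cite{EMN22}) extended the logarithmic-potential method of \cite{GKPV01} to both types. They obtain an $O(n\log\psi+n/\epsilon^2)$-sparse, $O(\epsilon)$-optimal pair in time
\begin{equation}\label{old}
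O\Big(\Big(n\log\psi+\frac n{\epsilon^2}\Big)\Big(n^\omega\log\frac n\epsilon+\frac{n^2\log n}{\sqrt\epsilon}+\cT\Big)\Big).
\end{equation}
For Type I, the parameter $\psi$ measures the conditioning of a given starting point and is not bounded in terms of $n$ and $\epsilon$. For Type II, one can take $\log\psi=O(\log(n/\epsilon))$. To our knowledge, \eqref{old} is the best previous bound in the oracle model at moderate accuracy.

Our main result, Theorem~\ref{main}, finds an $O(n/\epsilon^2)$-sparse, $\epsilon$-optimal pair within the bounds of Table~\ref{tab}. For $\epsilon\le1/\log^2n$, the expected time for both types is
\begin{equation}\label{new}
O\Big(\frac n{\epsilon^2}\,(n^2+\cT)\Big),
\end{equation}
with no hidden logarithms. The exponent of $n$ drops from $\omega+1$ to $3$; the former is $3.25$ even with the recent value $\omega=9/4$ used in \cite{SZ26}. Up to logarithmic factors, we reach exponent $3$ without any fast matrix multiplication (Remark~\ref{classical}).

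Theorem~\ref{lower} shows that support $\Omega(\min\{n^2,n/\epsilon^2\})$ is necessary. Since indices are obtained only from the oracle, so are that many calls. Thus \eqref{new} is optimal for $n^{-1/2}\le\epsilon\le1/\log^2n$, when a call is charged $\cT$ plus $n^2$ for passing a dense query. For larger $\epsilon$ the support remains optimal, as does the number of calls for Type II, while polylogarithmic gaps remain in the other bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}\hline
Method&Type&Oracle calls&Arithmetic operations&Support\\\hline\hline
Matrix MWU \cite{EM18}&II&$n\epsilon^{-2}\log n$&$n^4\epsilon^{-2}\log n$&$n\epsilon^{-2}\log n$\\\hline
Log.\ potential \cite{EM18}&I, II&$n\log\psi+n\epsilon^{-2}$&see \eqref{old}&$n\log\psi+n\epsilon^{-2}$\\\hline
Theorem~\ref{main}&I&$n\log\log n+n\epsilon^{-2}$&$n^3(\epsilon^{-2}+\epsilon^{-3/2}\log n+\log^2n)$&$n\epsilon^{-2}$\\\hline
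Theorem~\ref{main}&II&$n\epsilon^{-2}$&$n^3(\epsilon^{-2}+\epsilon^{-3/2}\log n)$&$n\epsilon^{-2}$\\\hline
\end{tabular}
\caption{Oracle-based algorithms, with constant factors omitted.}\label{tab}
\end{table}

Parallel solvers for positive SDPs \cite{JY11,ALO16} and interior-point methods \cite{JKLPS20,SZ26} read all $m$ constraints. Cutting-plane methods \cite{JLSW20} do work with an oracle. In dimension $\Theta(n^2)$ they use about $n^2$ calls and $n^6$ operations, up to logarithms of the accuracy and the conditioning. They therefore win in calls only for $\epsilon\ll n^{-1/2}$, and in operations only for $\epsilon\ll n^{-3/2}$. Spectral sparsification \cite{BSS12,SHS16} can reduce a given solution to support $O(n/\epsilon^2)$, so the existence of such solutions is known, but it does not lower the cost of finding a first one.

The main new ingredient is Lemma~\ref{ds}. It maintains an approximate inverse under updates of \emph{arbitrary rank} and small relative trace, in nearly quadratic amortized time, and in quadratic time once the trace is small enough. It builds on several known ideas. Lazy low-rank updates of a slack matrix, analyzed by a potential function, are used in \cite{JKLPS20}, where each iteration still pays for a spectral decomposition. Dyadic schedules of approximations appear in \cite{WZZ22,SZ26,Quad26}. We also use randomized range finding \cite{HMT11} and the block BFGS update as a tool for inversion \cite{GR17}. The outer loop is a barrier method with accuracy scaling, as in \cite{GKPV01,EM18}. The first stage of our start for Type I adapts the ellipsoidal rounding of \cite{BH93,K96,KY05}. The lower bound is a counting argument, in the spirit of the one for graph sparsifiers in \cite{CKST19}.

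\section{A Barrier Algorithm with a Lazily Maintained Inverse}

\subsection{Algorithm for Types I and II}

\paragraph{High-level Idea of the Algorithm.}
For a scale $\ell>0$, define the slack and the potential
\[
S=S_\ell(y):=\sigma\big(F(y)-\ell C\big),\qquad f_\ell(y):=\sigma\one^Ty-\ln\det S_\ell(y).
\]
The domain of $f_\ell$ is $\{y\ge0:S_\ell(y)\succ0\}$, and $f_\ell^*$ denotes its infimum. On this domain, $y/\ell$ is dual feasible. A phase of the algorithm reduces $f_\ell$, either by raising the coordinate named by the oracle or by shrinking all of $y$. When neither move helps, a multiple of the query $X\approx S^{-1}$ is primal feasible, and we double $\ell$.

Each move changes $S$ by a semidefinite matrix $D$ with $|D\bullet X|\le\tau$, for a small step size $\tau$. Although $D$ may have full rank, a sum of $k$ such changes has only $O(k)$ relative eigenvalues larger than $\tau$ in absolute value. An inverse with relative error $O(\tau)$ is all we need. So on average a correction of constant rank per move suffices, and the task is to find these corrections quickly.

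\paragraph{The Two Subroutines.}
A \emph{session} with parameter $\tau\in(0,\frac1{100}]$ starts from a matrix $S_0\succ0$. At time $t=0,1,\dots$ it reports an explicit matrix $X_t\succ0$. Its user then either closes it or submits an update $S_{t+1}=S_t+D_t$, where
\begin{equation}\label{legal}
D_t\succeq0\ \text{ or }\ D_t\preceq0,\qquad\text{and}\qquad|D_t\bullet X_t|\le\tau.
\end{equation}
The user's choices may depend on the entire past. The error at time $t$ is $\xi_t:=\|X_t^{1/2}S_tX_t^{1/2}-I\|$.

\begin{lemma}\label{ds}
For $\delta\in(0,1)$, sessions have a randomized implementation with the following properties. Some of its random draws are designated \emph{critical}, and each of these is \emph{bad} with probability at most $\delta$, given the past. Cut the session off at the first bad draw, and let $T$ be the number of updates submitted. Then:
\begin{itemize}
\item[(i)] every reported matrix has $\xi_t\le\frac1{10}$;
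\item[(ii)] $\EE\sum_{t<T}\xi_t\le44\,\tau\,\EE T$;
\item[(iii)] there are $O(T)$ critical draws and $O\big(n^3+Tn^2(1+\sqrt\tau\log\frac n{\tau\delta})\big)$ operations.
\end{itemize}
\end{lemma}

This is proved in Section~\ref{sec:time}. We always use $\delta:=c\epsilon^2/n^2$, for a small absolute constant $c>0$. \emph{Unless stated otherwise, we analyze the execution cut off at the first bad draw.} The cut-off is only a device of the analysis, and is removed in the proof of Theorem~\ref{main}. The second subroutine is given in Appendix~\ref{app}.

\begin{lemma}\label{start}
There is a procedure {\sc Start} that gives up with probability at most $\frac18$, and whose output is otherwise a scale $\ell_0$ and a point $y$ in the domain of $f_{\ell_0}$ with
\[
n\le\ell_0z^*=O(n),\qquad f_{\ell_0}(y)-f^*_{\ell_0}=O(n),\qquad|\supp(y)|=O(n).
\]
For Type II it uses $O(n)$ calls and session updates, and $O(n^3\log\frac n\epsilon)$ operations, in expectation. For Type I it uses $O(n+n\log\log n)$ calls, $O(n\log n)$ session updates and $O(n^3\log n\log\frac n\epsilon)$ operations.
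\end{lemma}

\begin{algorithm}[H]
\DontPrintSemicolon
$(y,\ell)\gets${\sc Start}; $\eta\gets\frac18$\;
\For{$s=0,1,2,\dots$}{
 $\tau\gets\eta/200$; open a session for $S_\ell(y)$ with parameter $\tau$\;
 \While{true}{
  $X\gets$ the reported matrix; $i\gets\text{Oracle}(X)$; $\alpha\gets A_i\bullet X$; $\beta\gets F(y)\bullet X$\;
  \uIf{$\sigma(1-1/\alpha)>\eta$}{submit $D=\sigma\frac\tau\alpha A_i$; $y_i\gets y_i+\frac\tau\alpha$ \tcc*[r]{raise}}
  \uElseIf{$\sigma(\one^Ty-\beta)>\eta\beta+n$}{submit $D=-\sigma\frac\tau\beta F(y)$; $y\gets(1-\frac\tau\beta)y$ \tcc*[r]{shrink}}
  \Else{close the session and leave the while-loop\;}
 }
 $\bar X\gets(1-\sigma\eta)X$; $\gap\gets\sigma(\one^Ty-\ell\,C\bullet\bar X)$\;
 \lIf{$\gap\le\epsilon\,\one^Ty$}{\Return $(\bar X,y/\ell)$}
 $y\gets2y$; $\ell\gets2\ell$; $\eta\gets\eta/2$\;
}
\caption{Barrier algorithm for both types}\label{alg}
\end{algorithm}

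\subsection{Analysis}

\paragraph{High-level Idea of the Analysis.}
A move gains $\tau\eta$ in the potential and loses $O(\tau(\xi_t+\tau))$. The loss is linear in $\xi_t$, so the error of the inverse has to be of order $\tau$ only \emph{on average}. This is what lets us avoid a logarithmic factor per move. The primal solution from one phase certifies that the next phase starts within $O(n)$ of its infimum. Each phase therefore takes $O(n/\eta^2)$ expected moves, and the last phase dominates.

\subsubsection{Some Preliminaries}

\begin{claim}\label{logdet}
If $\xi_t\le\frac1{10}$ and \eqref{legal} holds, then $S_{t+1}\succ0$ and
\[
\big|\ln\det S_{t+1}-\ln\det S_t-D_t\bullet X_t\big|\le2\tau(\xi_t+\tau).
\]
\end{claim}
\begin{proof}
Drop the index $t$. As $D$ is semidefinite, $B:=X^{1/2}DX^{1/2}$ has $\|B\|_1=|D\bullet X|\le\tau$. For $u\in[0,1]$, the matrix $N_u:=X^{1/2}(S+uD)X^{1/2}$ satisfies $\|N_u-I\|\le\xi+\tau\le\frac12$. Hence $N_u\succ0$ and $\|N_u^{-1}-I\|\le2(\xi+\tau)$. The quantity to be bounded equals $\int_0^1B\bullet(N_u^{-1}-I)\,du$.
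\end{proof}

\begin{claim}\label{move}
Each move satisfies \eqref{legal}, stays in the domain of $f_\ell$, and changes $f_\ell$ by at most $-\tau\eta+2\tau(\xi_t+\tau)$.
\end{claim}
\begin{proof}
In both moves $D$ is semidefinite and $|D\bullet X|=\tau$, so the slack stays positive definite by Claim~\ref{logdet}. A shrink keeps $y\ge0$ because $\beta>\tau$. Indeed, for Type I we have $\beta\ge S\bullet X\ge0.9n$, and for Type II the test gives $\beta>n$. Up to the error term of Claim~\ref{logdet}, the changes in $f_\ell$ under a raise and a shrink are, respectively,
\[
\frac{\sigma\tau}\alpha-\sigma\tau=-\tau\sigma\Big(1-\frac1\alpha\Big)\qquad\text{and}\qquad-\frac{\sigma\tau}\beta\one^Ty+\sigma\tau=-\frac\tau\beta\,\sigma(\one^Ty-\beta).
\]
By the corresponding test, each is at most $-\tau\eta$.
\end{proof}

\begin{claim}\label{end}
At the end of a phase, write $W:=\one^Ty$. Then $\bar X$ is primal feasible and
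\[
|W-\ell z^*|\le\gap\le3\eta W+3n.
\]
In particular, $W\le2\ell z^*+5n$ and $\ell z^*\le2W+3n$.
\end{claim}
\begin{proof}
The first test has failed. This means $(1-\eta)\alpha\le1$ for Type I and $(1+\eta)\alpha\ge1$ for Type II. By the choice of $i$, the matrix $\bar X$ is feasible. By weak duality, $\ell z^*$ lies between $W$ and $\ell C\bullet\bar X$, which gives the first inequality.

The second test has also failed, so
\[
\gap=\sigma\big(W-F(y)\bullet\bar X\big)+S\bullet\bar X=\sigma(W-\beta)+\eta\beta+S\bullet\bar X\le2\eta\beta+n+\tfrac98\cdot\tfrac{11}{10}n.
\]
Moreover $(1-\eta)\beta\le W+n$. For Type I this follows from the feasibility of $\bar X$, and for Type II it is the failure of the second test. Since $\eta\le\frac18$, we obtain $2\eta\beta\le3\eta W+\frac27n$, and so $\gap\le3\eta W+3n$. The last two assertions follow from $3\eta\le\frac38$.
\end{proof}

\subsubsection{Number of Iterations}

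\begin{claim}\label{wald}
A phase that starts at $y$ makes at most $400\,(f_\ell(y)-f^*_\ell)/\eta^2$ moves in expectation, given the past.
\end{claim}
\begin{proof}
Close the session after at most $T_0$ moves, and let $T\le T_0$ be their number. By Claim~\ref{move}, Lemma~\ref{ds}(ii) and $\tau=\eta/200$,
\begin{equation}\label{drift}
f_\ell^*-f_\ell(y)\le\EE\sum_{t<T}\big(-\tau\eta+2\tau(\xi_t+\tau)\big)\le(-\tau\eta+90\tau^2)\,\EE T\le-\frac{\eta^2}{400}\,\EE T.
\end{equation}
Now let $T_0\to\infty$.
\end{proof}

\begin{claim}\label{double}
At the end of a phase, $f_{2\ell}(2y)-f^*_{2\ell}\le2\,\gap$.
\end{claim}
\begin{proof}
Let $y'$ lie in the domain of $f_{2\ell}$ and have slack $S'$. As $\bar X$ is feasible,
\[
\sigma\one^Ty'\ge\sigma F(y')\bullet\bar X=2\sigma\ell\,C\bullet\bar X+S'\bullet\bar X.
\]
Applying $x\ge1+\ln x$ to the eigenvalues of $S'\bar X$ gives $S'\bullet\bar X\ge n+\ln\det S'+\ln\det\bar X$. Thus $f^*_{2\ell}\ge2\sigma\ell\,C\bullet\bar X+n+\ln\det\bar X$. Since $S_{2\ell}(2y)=2S$,
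\[
f_{2\ell}(2y)-f^*_{2\ell}\le2\,\gap-n-\ln\det(2S\bar X).
\]
All eigenvalues of $2S\bar X$ are at least $2\cdot\frac78\cdot\frac9{10}>1$.
\end{proof}

\begin{claim}\label{iters}
There are at most $\log_2\frac1\epsilon+O(1)$ phases, and phase $s$ makes $O(4^sn)$ oracle calls in expectation.
\end{claim}
\begin{proof}
In phase $s$ we have $\eta=2^{-s}/8$ and $\ell=2^s\ell_0$, so $\eta\ell z^*=O(n)$ by Lemma~\ref{start}. Claim~\ref{end} gives
\[
\gap\le3\eta(2\ell z^*+5n)+3n\le c_1n
\]
at the end of the phase, for an absolute constant $c_1$. Also $W\ge\ell z^*-\gap\ge(2^s-c_1)n$. The stopping rule therefore holds once $2^s\ge2c_1/\epsilon$. By Lemma~\ref{start} and Claim~\ref{double}, each phase starts within $O(n)$ of its infimum, so Claim~\ref{wald} bounds its moves. A phase makes at most one more call than it makes moves.
\end{proof}

\subsubsection{Primal-Dual Feasibility and Approximate Optimality}

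\begin{claim}\label{correct}
The returned pair is feasible and $\epsilon$-optimal. Even after bad draws, this is so whenever the final values satisfy $y\ge0$, $S_\ell(y)\succ0$ and $X\succ0$.
\end{claim}
\begin{proof}
Without bad draws, the three conditions hold by Claim~\ref{move} and the definition of a session. They make $y/\ell$ dual feasible. The proof of primal feasibility in Claim~\ref{end} uses only $X\succ0$ and the last answer of the oracle. The stopping rule, divided by $\ell$, is the definition of $\epsilon$-optimality.
\end{proof}

\subsubsection{Running Time per Iteration}\label{sec:time}

We store $F(y)$ and $\one^Ty$ explicitly, and store $y$ as a scalar times a list of entries. Apart from the oracle and the session, an iteration then costs $O(n^2)$. It remains to prove Lemma~\ref{ds}.

Divide the session into \emph{epochs} of $K:=\lfloor1/(100\tau)\rfloor$ updates. The matrices $S_t$ are stored explicitly. At the start of each epoch we hold a nonsingular matrix $R$, and the product $RR^T$, such that
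\begin{equation}\label{inv}
\|R^TSR-I\|\le\tau
\end{equation}
for the current $S$. For the first epoch, we achieve $R^TSR=I$ with $O(n^3)$ operations. Inside an epoch, $R$ is fixed and the changes are tracked by cheap sketches that are accurate in expectation. Between epochs, \eqref{inv} is restored by a procedure that is accurate with high probability.

\paragraph{Inside an Epoch.}
We use the following result, in which $s_1\ge s_2\ge\cdots$ are the singular values of $B$.

\begin{lemma}[{\cite[Theorem 10.6]{HMT11}}, with rank and oversampling both $q$]\label{hmt}
Let $B\in\RR^{n\times n}$ and $2\le q\le n/2$. Let $\Omega$ be an $n\times2q$ standard Gaussian matrix, and let $\Pi$ project onto the orthogonal complement of the range of $B\Omega$. Then
\[
\EE\|\Pi B\|\le\Big(1+\sqrt{\tfrac q{q-1}}\Big)s_{q+1}+\frac{e\sqrt{2q}}q\Big(\sum_{j>q}s_j^2\Big)^{1/2}.
\]
\end{lemma}

For symmetric $B$, define $\mathrm{Sk}_q(B):=B-\Pi B\Pi$. If $2q>n$, put $\mathrm{Sk}_q(B):=B$. Since $s_{q+1}\le\|B\|_1/q$ and $\sum_{j>q}s_j^2\le\|B\|_1^2/q$, we have
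\begin{equation}\label{sk}
\|B-\mathrm{Sk}_q(B)\|\le\|B\|\quad\text{always},\qquad\EE\|B-\mathrm{Sk}_q(B)\|\le7\|B\|_1/q.
\end{equation}

Count time from the start of the epoch, and set $H_0:=0$ and $X_0:=RR^T$. For $1\le t<K$, the \emph{level} $j=j(t)$ is the largest integer such that $2^j$ divides $t$. With $t^-:=t-2^j$ and fresh randomness, define
\[
B_t:=R^T(S_t-S_{t^-})R,\qquad H_t:=H_{t^-}+\mathrm{Sk}_{2\cdot3^j}(B_t),\qquad X_t:=R(I+H_t)^{-1}R^T.
\]
These draws are not critical. Let $e_t:=\|B_t-\mathrm{Sk}_{2\cdot3^j}(B_t)\|$, and let $P(t)$ be the set of positive terms in the sequence $t,t^-,(t^-)^-,\dots$. The intervals $(u^-,u]$, for $u\in P(t)$, partition $(0,t]$.

\begin{claim}\label{inside}
For $t<K$ we have $\|H_t\|\le4\tau t\le0.04$ and $\|R^TD_tR\|_1\le2\tau$. If \eqref{inv} holds at the start of the epoch, then
\[
\xi_t\le2\tau+2\sum_{u\in P(t)}e_u\le\tfrac1{10}.
\]
\end{claim}
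\begin{proof}
Use induction on $t$. The bounds on earlier updates give $\|B_u\|_1\le2\tau2^{j(u)}$ for $u\le t$. By \eqref{sk}, $\|H_t\|\le2\sum_{u\in P(t)}\|B_u\|\le4\tau t$. Hence $X_t\succeq\frac12RR^T\succ0$. As $D_t$ is semidefinite, $\|R^TD_tR\|_1=|D_t\bullet RR^T|\le2\tau$.

Next, $\Delta:=R^TS_tR-I-H_t$ is the sum of $R^TS_0R-I$ and the errors of the sketches indexed by $P(t)$. So $\|\Delta\|\le\tau+\sum_{u\in P(t)}e_u\le\tau+2\tau K\le0.03$. The matrix $X_tS_t-I$ is similar to $(I+H_t)^{-1}\Delta$, which gives $\xi_t\le2\|\Delta\|$.
\end{proof}

\begin{claim}\label{average}
If every epoch starts with \eqref{inv}, then $\EE\sum_{t<T}\xi_t\le44\tau\,\EE T$. The work inside epochs is $O(Tn^2)$.
\end{claim}
\begin{proof}
Over the whole session, at most $T/2^j$ sketches of level $j$ are made, because they describe disjoint intervals of length $2^j$. Each belongs to at most $2^j$ of the sets $P(t)$. Whether a sketch is made, and the matrix it is applied to, are decided before its draw. By \eqref{sk}, its conditional expected error is at most $7\cdot2\tau2^j/(2\cdot3^j)=7\tau(2/3)^j$. Claim~\ref{inside} now gives
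\[
\EE\sum_{t<T}\xi_t\le2\tau\,\EE T+2\sum_{j\ge0}\frac{\EE T}{2^j}\cdot2^j\cdot7\tau\Big(\frac23\Big)^j=44\tau\,\EE T.
\]

For the cost, let $q=2\cdot3^j$. If $2q>n$, all matrices are computed directly in $O(n^{5/2})=O(n^2\sqrt q)$ operations. Otherwise we do not form $B_t$, and only apply its three factors to thin matrices. If $Q$ is an orthonormal basis for the range of $B_t\Omega$, then
\[
\mathrm{Sk}_q(B_t)=Q(B_tQ)^T+(\Pi B_tQ)Q^T=UV^T,
\]
where $U$ and $V$ have at most $4q$ columns. We store $Z_t:=(I+H_t)^{-1}$ and $X_t$ throughout the epoch. With $Z:=Z_{t^-}$, the Woodbury identity gives
\[
Z_t=Z-ZU(I+V^TZU)^{-1}V^TZ,\qquad X_t=X_{t^-}-(RZU)(I+V^TZU)^{-1}(RZV)^T.
\]
This again costs $O(n^2\sqrt q)$. The total is $\sum_j(T/2^j)\cdot O(n^23^{j/2})=O(Tn^2)$, as $\sqrt3<2$.
\end{proof}

\paragraph{Between Epochs.}
For the current $S$ and $R$, write
\[
N:=R^TSR,\qquad E:=N-I,\qquad G:=N^{-1}-I.
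\]
At the end of an epoch, $\|E\|\le\tau+2\tau K\le0.03$ by Claim~\ref{inside}. If $K\ge n$, we recompute $R$ exactly, using $O(n^{5/2})=O(n^2\sqrt K)$ operations. Assume from now on that $K<n$. The matrices $N$ and $E$ will only be applied to thin matrices, and $G$ appears only in the analysis.

Set $\Gamma:=(2n/\delta)^3$, and let $r$ be the least integer with $2^r\ge100n\Gamma/\tau$. A \emph{critical draw of width $k$} samples an $n\times k$ standard Gaussian matrix $\Omega$ and computes $E^r\Omega$. For the analysis, fix beforehand orthonormal eigenvectors $u_1,\dots,u_n$ of $E$, with eigenvalues $\lambda_i$ ordered so that $s_i:=|\lambda_i|$ is non-increasing. Put $\Omega_1:=[u_1,\dots,u_k]^T\Omega$. The draw is \emph{good} if $\Omega_1$ is nonsingular and $\|\Omega\|\,\|\Omega_1^{-1}\|\le\Gamma$, and \emph{bad} otherwise. The next claim is a standard estimate for subspace iteration. We write $|E|:=(E^2)^{1/2}$.

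\begin{claim}\label{power}
A draw is bad with probability at most $\delta$. Suppose it is good and $\|E\|\le1$. Let $\mathcal V$ be the range of $E^r\Omega$, and let $\Pi$ project onto $\mathcal V^\perp$. Then:
\begin{itemize}
\item[(a)] if $s_k>0$, then $\dim\mathcal V=k$ and $x^T|E|x\ge s_k/4$ for all unit vectors $x\in\mathcal V$;
\item[(b)] $\|\Pi E\|\le2s_k+\tau/100$.
\end{itemize}
\end{claim}
\begin{proof}
As $\EE\|\Omega\|\le n$, we have $\|\Omega\|\le2n/\delta$ except with probability $\delta/2$. The norms of the rows of $\Omega_1^{-1}$ are the reciprocals of the distances from each column of $\Omega_1$ to the span of the others. Each distance is the absolute value of a standard Gaussian, so it is below $\delta/(2n)$ with probability at most $\delta/(2n)$. Thus $\|\Omega_1^{-1}\|\le2n^{3/2}/\delta$ except with probability $\delta/2$. This proves the first assertion.

(a) For $x=E^r\Omega z$ we have $\|x\|\ge s_k^r\|z\|/\|\Omega_1^{-1}\|$, so $\dim\mathcal V=k$. The component of $x$ along the eigenvectors with $s_i\le s_k/2$ has norm at most $(s_k/2)^r\|\Omega\|\|z\|\le2^{-r}\Gamma\|x\|\le\|x\|/2$. Hence $x^T|E|x\ge\frac{s_k}2\cdot\frac34\|x\|^2$.

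(b) Let $s_i>2s_k$, so that $i<k$, and let $z$ be the $i$th column of $\Omega_1^{-1}$. Then $\Omega z=u_i+w$, where $w$ lies in the span of $u_{k+1},\dots,u_n$ and $\|w\|\le\Gamma$. Since $u_i+\lambda_i^{-r}E^rw\in\mathcal V$, we get $\|\Pi u_i\|\le2^{-r}\Gamma$. These eigenvectors contribute at most $n2^{-r}\Gamma\le\tau/100$ to $\|\Pi E\|$. The remaining part of $E$ has norm at most $2s_k$.
\end{proof}

To restore \eqref{inv}, we alternate the following two steps, beginning with the test.
\begin{description}
\item[Test.] Make a critical draw of width $1$, obtaining $x=E^r\Omega$. If $\|Ex\|\le\frac\tau4\|x\|$, start the next epoch.
\item[Correction.] Make a critical draw of width $K$. Compute an orthonormal basis $Q$ of $\mathcal V$ and a Cholesky factorization $Q^TNQ=LL^T$. With $\Pi=I-QQ^T$, replace $R$ by $RJ$, where
\[
J:=QL^{-T}Q^T+\Pi-Q(Q^TNQ)^{-1}Q^TN\Pi.
\]
\end{description}
The correction is a factored block BFGS update. Since $J-I$ is given as a product of rank at most $K$, both $R$ and $RR^T$ can be updated with $O(n^2\sqrt K)$ operations. Including its draw, each of the two steps costs $O(rn^2\sqrt K)$.

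\begin{claim}\label{bfgs}
A correction replaces $G$ by $\Pi G\Pi$, and increases neither $\|E\|$ nor $\|G\|_1$. If its draw is good, then either $\|G\|_1$ drops by at least $K\tau/320$, or the next test passes.
\end{claim}
\begin{proof}
In an orthonormal basis extending $Q$,
\[
J=\begin{pmatrix}L^{-T}&-N_{11}^{-1}N_{12}\\0&I\end{pmatrix},\qquad N':=J^TNJ=\begin{pmatrix}I&0\\0&N_{22}-N_{21}N_{11}^{-1}N_{12}\end{pmatrix}.
\]
The inverse of this Schur complement is $(N^{-1})_{22}$, so $G'=\Pi G\Pi$. The spectrum of $G'$ lies in the convex hull of $0$ and the spectrum of $G$. Hence the spectrum of $N'$ lies in the convex hull of $1$ and the spectrum of $N$, and $\|E'\|\le\|E\|\le0.03$.

Splitting $G$ into its positive and negative parts, and using $|G|=|E|N^{-1}\succeq\frac12|E|$, gives
\[
\|G'\|_1\le\Tr(\Pi|G|\Pi)=\|G\|_1-\Tr(Q^T|G|Q)\le\|G\|_1-\tfrac12\Tr(Q^T|E|Q).
\]
If $s_K>\tau/40$, the drop is at least $K\tau/320$ by Claim~\ref{power}(a). Otherwise Claim~\ref{power}(b) gives $\|\Pi E\|\le0.06\tau$. Since $G=-EN^{-1}$ and $E'=-N'G'$, we then have $\|E'\|\le\frac{1.03}{0.97}\cdot0.06\tau<\tau/4$, so the next test passes.
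\end{proof}

\begin{proof}[Proof of Lemma~\ref{ds}]
In a test with a good draw and $E\ne0$, Claim~\ref{power}(a) gives $x\ne0$ and $\|Ex\|\ge x^T|E|x/\|x\|\ge\frac14\|E\|\|x\|$. So a passed test implies \eqref{inv}. Parts (i) and (ii) now follow from Claims~\ref{inside} and~\ref{average}.

For (iii), consider $\|G\|_1$, which is zero at the start of the session. Over one epoch, $N$ changes from $N_0$ to $N_K$ with $\|N_K-N_0\|_1\le2K\tau$. Thus $G$ changes by $-N_K^{-1}(N_K-N_0)N_0^{-1}$, whose trace norm is at most $2K\tau/0.97^2\le3K\tau$. At most $T/K$ epochs are completed. By Claim~\ref{bfgs}, there are at most $(960+1)\,T/K$ corrections with good draws. Hence there are $O(T/K)$ critical draws, and the work between epochs is
\[
O\Big(\frac TK\,rn^2\sqrt K\Big)=O\Big(Tn^2\sqrt\tau\log\frac n{\tau\delta}\Big).
\]
This bound also covers the case $K\ge n$. Adding the initial factorization and Claim~\ref{average} proves (iii).
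\end{proof}

\begin{theorem}\label{main}
Assume (A-I) or (A-II), and let $\epsilon\in(0,\frac12]$. There is a Las Vegas algorithm that outputs an $O(n/\epsilon^2)$-sparse, $\epsilon$-optimal primal-dual pair. For Type II it uses, in expectation,
\[
O\Big(\frac n{\epsilon^2}\Big)\ \text{oracle calls}\qquad\text{and}\qquad O\Big(\frac{n^3}{\epsilon^2}+\frac{n^3\log n}{\epsilon^{3/2}}\Big)\ \text{operations}.
\]
For Type I it uses an additional $O(n\log\log n)$ calls and $O(n^3\log^2n)$ operations. For both types, the expected number of operations is $O(n^3/\epsilon^2+n^3\log^4n)$.
\end{theorem}
\begin{proof}
First consider Algorithm~\ref{alg} cut off at the first bad draw. By Claim~\ref{iters}, its phases make $O(n/\epsilon^2)$ expected calls. By Lemma~\ref{ds}(iii), their expected number of operations is
\[
\sum_{s\le\log_2(1/\epsilon)+O(1)}O\Big(4^sn^3\Big(1+2^{-s/2}\log\frac n\epsilon\Big)\Big)=O\Big(\frac{n^3}{\epsilon^2}+\frac{n^3\log n}{\epsilon^{3/2}}\Big).
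\]
Adding the cost of {\sc Start} gives the stated bounds. The expected number of critical draws is $O(n\log n+n/\epsilon^2)$. By the choice of $\delta$, a bad draw therefore occurs with probability at most $\frac18$.

A \emph{trial} runs Algorithm~\ref{alg} without the cut-off, but with three budgets: on all calls, on the calls after {\sc Start}, and on operations. Each budget is $24$ times the corresponding bound on the expectation. The trial is abandoned if a budget is exceeded, {\sc Start} gives up, a factorization breaks down, or an entry of $y$ becomes negative. The first part of Claim~\ref{inside} does not depend on good draws, so all queries are legitimate. At the end we check $S_\ell(y)\succ0$ and $X\succ0$ with $O(n^3)$ operations, and accept if both hold.

A trial is accepted with probability at least $1-\frac18-\frac18-\frac3{24}>\frac12$. We repeat until one is accepted. Its output is $\epsilon$-optimal by Claim~\ref{correct}. Its support is $O(n/\epsilon^2)$, since {\sc Start} contributes $O(n)$ indices and each later call adds at most one. The last assertion follows from $\epsilon^{-3/2}\log n\le\epsilon^{-2}+\log^4n$.
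\end{proof}

\begin{remark}\label{classical}
Except in the final cost estimate, the proof of Lemma~\ref{ds} uses only $1\le K\le1/(100\tau)$. With $K=1$, there are no sketches inside epochs, and a session uses only matrix-vector products and rank-one updates after its first factorization. The amortized cost of an update is then $O(n^2\log\frac n\epsilon)$. This gives $O\big(n^3(\epsilon^{-2}+\log n)\log\frac n\epsilon\big)$ operations in total without fast matrix multiplication.
\end{remark}

\section{A Matching Lower Bound}

We construct instances in which every near-optimal $y$ approximates a $0/1$ matrix in trace norm. For a suitable matrix, this cannot be done sparsely.

\begin{claim}\label{rigid}
There is a constant $\gamma\in(0,1)$ such that, for every $d\ge1$, some $M\in\{0,1\}^{d\times d}$ has the following property. Every entrywise nonnegative $Y$ with $\sum_{ij}Y_{ij}\le4d^2$ and $\|Y-M\|_1\le\gamma d^{3/2}$ has more than $\gamma d^2$ non-zero entries.
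\end{claim}
\begin{proof}
We count the matrices $M$ for which the property fails. Let $Y$ witness the failure, and let $Y'$ be obtained by rounding its entries down to integers. Then $Y-Y'$ has Frobenius norm at most $\sqrt\gamma\,d$, so $\|Y-Y'\|_1\le\sqrt\gamma\,d^{3/2}$ and $\|Y'-M\|_1\le2\sqrt\gamma\,d^{3/2}$.

The matrix $Y'$ is determined by its support and by the set of partial sums of its non-zero entries, taken in a fixed order. These are sets of size at most $\gamma d^2$ in ground sets of sizes $d^2$ and $4d^2$. With $h$ the binary entropy function and $\gamma$ small, there are at most $2^{5h(\gamma)d^2}\le2^{0.1d^2}$ choices of $Y'$.

Fix $Y'$, and let $\mathcal M$ be the set of $0/1$ matrices within trace distance $2\sqrt\gamma\,d^{3/2}$ of it. Let $\Xi$ be a $d\times d$ matrix of independent uniform signs. It is standard that $\EE\|\Xi\|\le c_0\sqrt d$ for an absolute constant $c_0$ \cite[Section 4.4]{V18}. Suppose that $\mathcal M$ shatters $k$ positions, that is, it realizes every $0/1$ pattern on them. As a function of the signs in these positions only, choose $M_\Xi\in\mathcal M$ whose ones there are exactly the positive signs. Then
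\[
\frac k2=\EE\big[\Xi\bullet(M_\Xi-Y')\big]\le2\sqrt\gamma\,d^{3/2}\,\EE\|\Xi\|\le2c_0\sqrt\gamma\,d^2.
\]
So $k\le d^2/4$ for small $\gamma$. The Sauer--Shelah lemma \cite[Section 8.3]{V18} gives $|\mathcal M|\le\sum_{k\le d^2/4}\binom{d^2}k\le2^{h(1/4)d^2}\le2^{0.82d^2}$. The property thus fails for at most $2^{0.92d^2}<2^{d^2}$ matrices.
\end{proof}

\begin{theorem}\label{lower}
For all $n\ge2$ and $\epsilon\in(0,\frac12]$, there is an instance with $C=I$ and rank-one constraint matrices on which every $\epsilon$-optimal pair, of either type, has $|\supp(y)|=\Omega(\min\{n^2,n/\epsilon^2\})$.
\end{theorem}
\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and let $d:=\lfloor\min\{n/2,(\gamma/(64\epsilon))^2\}\rfloor$. If $d=0$, then $\epsilon>\gamma/64$, and the instance $A_i=\mathbf e_i\mathbf e_i^T$ suffices, as it forces support at least $n/2$.

Otherwise let $p:=\lfloor n/(2d)\rfloor\ge n/(4d)$, and choose disjoint sets $I_1,J_1,\dots,I_p,J_p\subseteq[n]$ of size $d$. The constraint matrices are
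\[
2\mathbf e_i\mathbf e_i^T\quad(i\in[n]),\qquad(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T\quad\big((i,j)\in I_k\times J_k,\ k\in[p]\big).
\]
Let $y^0$ give weight $1$ to the matrices of the first kind, and let it equal the matrix $M$ of Claim~\ref{rigid} on each $I_k\times J_k$. Put $C:=F(y^0)\succ0$. Every constraint matrix has trace $2$. Hence $(I/2,y^0)$ is optimal for both types, and $z^*=\frac12\Tr C\le n+pd^2\le2nd$.

Let $(X,y)$ be $\epsilon$-optimal. Then $|\one^Ty-z^*|\le2\epsilon z^*$. Since $F(y)-C$ is semidefinite,
\[
\|F(y)-C\|_1=2|\one^Ty-z^*|\le8\epsilon nd\le32\epsilon pd^2.
\]
This matrix is block diagonal. So for at least $p/2$ values of $k$, its block on $I_k\cup J_k$ has trace norm at most $64\epsilon d^2\le\gamma d^{3/2}$.

Fix such a $k$, and let $Y$ be the part of $y$ indexed by $I_k\times J_k$. Then $Y-M$ is a submatrix of the block, so $\|Y-M\|_1\le\gamma d^{3/2}$. Taking the trace of the block gives $\sum_{ij}Y_{ij}\le d^2+2d+\frac12\gamma d^{3/2}\le4d^2$. By Claim~\ref{rigid}, $Y$ has more than $\gamma d^2$ non-zero entries. Therefore $|\supp(y)|\ge\gamma pd^2/2\ge\gamma nd/8$.

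Finally, replacing each $A_i$ by $C^{-1/2}A_iC^{-1/2}$ and $C$ by $I$ leaves the ranks and the dual feasible sets unchanged.
\end{proof}

\section{Application to Robust Packing and Covering SDPs}

In the robust problem considered in \cite{EM18}, the $i$th constraint must hold for every matrix in an uncertainty set $\mathcal A_i\subseteq\PSD\setminus\{0\}$. If these sets are compact, so is their union, and Theorem~\ref{main} applies to it directly.

\begin{theorem}
Suppose that the union of the compact uncertainty sets satisfies (A-I), or that (A-II) holds, according to the type. Let $\cT$ be the time to maximize $\sigma A\bullet X$ over this union for a given $X\in\PSD$. Then an $\epsilon$-optimal pair for the robust problem, whose dual solution uses $O(n/\epsilon^2)$ scenarios, can be found in expected time
\[
O\big(n^3\epsilon^{-2}+n^3\log^4n+(n\epsilon^{-2}+n\log\log n)\,\cT\big).
\]
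\end{theorem}

Unlike the corresponding bound in \cite{EM18}, this does not depend on the eigenvalues of the matrices in the uncertainty sets.

\appendix
\section{Finding a Starting Point}\label{app}

We prove Lemma~\ref{start}. As before, the execution is cut off at the first bad draw.

\subsection{Type II}

One call gives $\ell:=\min_iA_i\bullet C^{-1}$. The minimizer satisfies $A_i\preceq\ell C$, and $C^{-1}/\ell$ is primal feasible. Hence $1\le\ell z^*\le n$.

Run one phase of Algorithm~\ref{alg} from $y=0$ with $\eta=\frac18$, ignoring the stopping rule. If it ends with $W=\one^Ty\ge n$, output $\ell_0:=\ell$ and the point $0$. Otherwise double $\ell$ and try again from $y=0$.

If $W<n$, then $\ell z^*<5n$ by Claim~\ref{end}. So every scale tried has $\ell z^*\le10n$, and there are $O(\log n)$ of them. At the last one, $\ell z^*\ge W\ge n$. Every $y$ in the domain of $f_\ell$ has $\one^Ty\le\ell z^*$ and $S_\ell(y)\preceq\ell C$, so
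\[
f_\ell(0)-f_\ell^*\le\ell z^*\le10n.
\]
The output therefore has the required properties. By Claim~\ref{wald}, scale $\ell$ takes $O(\ell z^*)$ expected calls, and these sum to $O(n)$. Lemma~\ref{ds}(iii) gives the bound on operations.

\subsection{Type I}

Let $F^*$ maximize the determinant over $\cK$, and put $\mu:=\det F^*$, which is positive by (A-I). Neither is known to the algorithm. We first find a matrix in $\cK$ of comparable determinant, adapting \cite{BH93,K96,KY05} to arbitrary ranks.

\begin{claim}\label{round}
A matrix $F_0\in\cK$ with $\det F_0\ge e^{-4n}\mu$ can be found within the bounds of Lemma~\ref{start}.
\end{claim}
\begin{proof}
For $j=1,\dots,n$, choose $v_j\ne0$ orthogonal to $u_1,\dots,u_{j-1}$, and let $i_j:=\text{Oracle}(v_jv_j^T)$. By (A-I) we can scale $v_j$ so that $v_j^TA_{i_j}v_j=1$. Put $u_j:=A_{i_j}v_j$. With Gram--Schmidt orthogonalization, this takes $O(n^3)$ operations in total.

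Let $U$ and $V$ have columns $u_j$ and $v_j$. The matrix $U^TV$ is triangular with unit diagonal, so $\det U\det V=1$. The diagonal entries of $V^TF^*V$ are at most $1$, so Hadamard's inequality gives $\mu\le\det(UU^T)$. By Cauchy--Schwarz, $u_ju_j^T\preceq A_{i_j}$. Thus $S:=\sum_jA_{i_j}$ lies in $n\cK$ and has $\det S\ge\mu$. Define
\[
\phi(S):=\frac1n\ln\frac{n^n\mu}{\det S},
\]
so that $\phi\le\ln n$ at this point, and $\phi\ge0$ on $n\cK$.

Now perform $\lceil\log_2\log_2n\rceil$ rounds. A round opens a session for $S$ with $\tau=\frac1{100}$. It then repeats the following $2n$ times: query the reported matrix, and add the answer $A$ to $S$. Finally it divides $S$ by $3$, which brings $S$ back into $n\cK$.

By Lemma~\ref{ds}(i), the choice of $A$ and the AM--GM inequality,
\[
A\bullet S^{-1}\ge\tfrac{0.9}{1.1}\,F^*\bullet S^{-1}\ge\tfrac n2\,(\mu/\det S)^{1/n}=\tfrac12e^{\phi(S)}.
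\]
Adding $A$ multiplies $\det S$ by at least $1+A\bullet S^{-1}\ge1+\frac12e^{\phi(S)}\ge e^{\phi(S)/2}$. Hence $\phi(S+A)\le(1-\frac1{2n})\phi(S)$, and a round takes $\phi$ to at most $\phi/2+\ln3$. After the last round $\phi\le1+2\ln3<4$, and we set $F_0:=S/n$.

To respect \eqref{legal}, each addition is submitted in pieces $wA$. Here $w$ is the smaller of the remaining weight and $\tau/(A\bullet X)$, for the currently reported $X$. By Claim~\ref{logdet}, each piece other than the last of its addition raises $\ln\det S$ by at least $\tau/2$. The total rise is at most $n\ln n$, plus $n\ln3$ per round. So there are $O(n\log n)$ pieces, and Lemma~\ref{ds}(iii) bounds the operations.
\end{proof}

Next we raise $\ell$ from $0$ to the right scale. At the same time we remove $F_0$, so that its constituents do not enter the support. For $y\ge0$ and $\rho,\ell\ge0$, put
\[
S:=F(y)+\rho F_0-\ell C,\qquad g:=\one^Ty+\rho-\ln\det S.
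\]
With $w:=\one^Ty+\rho$, we have $F(y)+\rho F_0\in w\cK$. So whenever $S\succ0$,
\begin{equation}\label{glow}
g\ge w-n\ln w-\ln\mu\ge n-n\ln n-\ln\mu=:g_*.
\end{equation}

Start from $y=0$, $\rho=n$ and $\ell=0$, where $g\le g_*+4n$ by Claim~\ref{round}. Set $\eta=\frac18$ and open a session with $\tau=\eta/200$. While $\rho>0$, query the reported matrix $X$ and compute $\alpha=A_i\bullet X$. If $1-1/\alpha>\eta$, make a raise as in Algorithm~\ref{alg}. Otherwise make a \emph{shift}:
\[
\rho\gets\rho-\frac\tau4,\qquad\ell\gets\ell+\frac\tau{2\,C\bullet X}.
\]
Give up if this loop has not ended after $3\cdot10^6n$ steps.

At a shift, $\alpha\le\frac87$, so $X/2$ is primal feasible. Hence $F_0\bullet X\le2$ and $C\bullet X\le2z^*$. The first inequality shows that a shift satisfies \eqref{legal}, and so $S$ stays positive definite. The second shows that a shift increases $\ell$ by at least $\tau/(4z^*)$. The loop ends after exactly $4n/\tau=6400n$ shifts, and then $\ell z^*\ge n$.

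A raise changes $g$ by at most the amount in Claim~\ref{move}. By Claim~\ref{logdet}, a shift changes $g$ by at most $\tau+2\tau(\xi_t+\tau)$, which exceeds that amount by at most $2\tau$. If $T$ is the number of steps, the computation \eqref{drift} and the bound \eqref{glow} give
\[
-4n\le-\frac{\eta^2}{400}\,\EE T+2\tau\cdot\frac{4n}\tau,\qquad\text{so}\qquad\EE T\le307200\,n.
\]
By Markov's inequality, we give up with probability less than $\frac18$.

If the loop ends, output $y$ and $\ell_0:=\ell$. Now $\rho=0$, so $y$ lies in the domain of $f_{\ell_0}$ and $g=f_{\ell_0}(y)$. There were $O(n)$ steps. Each increased $|\supp(y)|$ by at most $1$, increased $\one^Ty$ by at most $\tau$ (a raise has $\alpha>1$), and increased $g$ by at most $2\tau$. Consequently
\[
|\supp(y)|=O(n),\qquad\ell_0z^*\le\one^Ty=O(n),\qquad f_{\ell_0}(y)\le g_*+O(n)\le f^*_{\ell_0}+O(n),
\]
where the last inequality is \eqref{glow}. This stage uses $O(n)$ calls and $O(n^3\log\frac n\epsilon)$ operations, which completes the proof of Lemma~\ref{start}.\qed

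\end{document}
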